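# The farthest-candidate rule in parallel Tseng splitting is cyclic for high-dimensional random filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel inertial Tseng method for common variational inclusions computes $K$ candidates and keeps the one farthest from the current point. We ask in what order the operators are selected. Consider $K$ independent Gaussian filters, a constant step size, a Halpern anchor, and an $\ell_1$ weight and inertia that are small relative to the initial error. We prove that, over any fixed number of iterations and with probability tending to one as the dimension grows, the rule visits every filter once and then repeats that order. This holds at every fixed noise level, so no common solution is needed. The result extends to independent orthogonally invariant positive contractions with a common nondegenerate limiting spectrum, and so covers remotest projections onto random subspaces. Without noise or anchor, we also find the exact decay factor of the limiting error curve when each filter is underdetermined and the filters together are overdetermined.

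**MSC:** 47J25; 65F10; 46L54; 60B20

**Keywords:** Common variational inclusion; Tseng's splitting; Remotest-set control; Free probability; Signal recovery

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space. Given monotone Lipschitz mappings $F_i$ and maximal monotone operators $G_i$, the common variational inclusion problem asks for $\bar u\in\mathcal H$ with
$$0\in(F_i+G_i)\bar u,\qquad i=1,\dots,K.\tag{1.1}$$
Building on Tseng's splitting [12], Suparatulatorn, Cholamjiak, Gibali and Mouktonglang [11] introduced the parallel inertial Tseng type algorithm (PITTA). From an inertial extrapolation $r_k$ of $u_k$, it computes
$$\begin{aligned}
s_k^i&=(I+\gamma_k^iG_i)^{-1}(r_k-\gamma_k^iF_ir_k),\qquad t_k^i=s_k^i-\gamma_k^i(F_is_k^i-F_ir_k),\\
i_k&\in\operatorname{argmax}_i\|t_k^i-r_k\|,\qquad u_{k+1}=a_k\varphi(u_k)+(1-a_k-b_k)u_k+b_kt_k^{i_k}.
\end{aligned}\tag{1.2}$$
Here $\varphi$ is a contraction, and $\gamma_{k+1}^i=\min\{\gamma_k^i,\lambda_i\|r_k-s_k^i\|/\|F_ir_k-F_is_k^i\|\}$ with $\lambda_i\in(0,1)$. They proved strong convergence when (1.1) is solvable, and tested the method on signal recovery with up to three Gaussian filters. Every iteration pays for $K$ candidates and uses one. It is natural to ask what the comparison finds out: *which filter does the rule select?*

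For projections, this rule is the classical remotest-set control [8]; see [5] for a recent extension. The closest earlier work is that of Borodin and Kopecká [4]. They gave one-step rate estimates, and constructed three planes in $\mathbb R^4$ on which the selection never becomes cyclic. They also asked for a quantitative or category comparison of remotest and cyclic projections when $K\ge3$. Tsipory et al. [13] proved worst-case bounds for greedy orderings and compared them experimentally with random orderings on Gaussian blocks. Exact error dynamics are available for certain orders that do not depend on the iterates [7, 9], and [9] uses free probability. We know of no result that identifies the greedy sequence on random blocks.

We show that, for independent random filters with a common limiting spectrum and over any fixed horizon, the rule is cyclic with probability tending to one (Theorem 3.5). In the limit, the distances to the candidates are ordered by how long ago each filter was used. This gives a probabilistic, finite-horizon answer to the question in [4]: on random subspaces of equal proportional dimension, the two methods coincide up to relabelling.

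The idea is that two neighbours $B,A$ in a cyclic order enter the iteration as the block $AB$. Freeness then reduces the comparison of their candidates to inequalities for two operators. Our generating functions use the known subordination function of free multiplicative convolution [2, 3], in the manner of random walks on free products [15].

Section 2 collects the tools, and Section 3 proves the selection theorem. Section 4 applies it to PITTA and computes the decay factor. Section 5 discusses its limits.

## 2 Preliminaries

**Definition 2.1.** Unital subalgebras of an algebra with a trace $\tau$ are *free* if $\tau(x_1\cdots x_r)=0$ whenever every $x_k$ is centred (that is, $\tau(x_k)=0$) and neighbouring factors come from different subalgebras.

**Lemma 2.2** ([6, 14]). *Let $W_1,\dots,W_K$ be independent symmetric $N\times N$ random matrices whose laws are invariant under orthogonal conjugation. Suppose that their spectra lie in a fixed compact set $\mathcal S$ with probability tending to one, and that their empirical spectral measures converge in probability to $\mu_W$. Then the normalized trace of any polynomial in continuous functions of the $W_i$ converges in probability to its trace at free variables with law $\mu_W$.*

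We use the standard model of free variables [10]. Let $\mu$ be a probability measure on $[0,1]$ that is not a point mass. Let $L=L^2(\mu)$ be the real Hilbert space, and let $L^\circ$ be its centred part, with the orthonormal polynomials (of positive leading coefficient) as basis. A *word* is a finite sequence in $\{1,\dots,K\}$ with no equal neighbours. Put
$$\mathcal F=\bigoplus_c\mathcal F_c,\qquad \mathcal F_c=(L^\circ)^{\otimes|c|},\qquad\mathcal F_\emptyset=\mathbb R\Omega .$$
If $c$ does not end in $j$, then $\mathcal F_c\oplus\mathcal F_{cj}=L\otimes\mathcal F_c$, and $T_j$ acts there by multiplying the first factor by $t$. The $T_j$ are free with law $\mu$ for the trace $\tau(Y)=\langle Y\Omega,\Omega\rangle$. We identify $Y$ with $Y\Omega$, so that $\|Y\|^2=\tau(Y^*Y)$. A vector is *nonnegative* if its coordinates in the tensor basis are.

For $0\le\omega<1$, define
$$R(\omega)=\frac{\int t(1-\omega t)^{-1}d\mu}{\int(1-\omega t)^{-1}d\mu},\qquad \Lambda(t)=\frac{t-R}{1-\omega t}.$$
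Then $\Lambda\in L^\circ$ and
$$t(1+\omega\Lambda)=R+\Lambda.\tag{2.1}$$

**Lemma 2.3.** *The Taylor coefficients of $R$ and $\Lambda$ in $\omega$ are nonnegative, $0<R(0)\le R\le1$, and $R'=\|\Lambda\|^2$. The power series $\omega(z)$ that solves*
$$\omega=z^KR(\omega)^{K-1}\tag{2.2}$$
*has nonnegative coefficients with sum at most $1$. At $z>0$ it converges to the least solution of (2.2) in $[0,1]$, if there is one.*

*Proof.* Let $T^\circ$ be multiplication by $t$ compressed to $L^\circ$, and let $t^\circ=t-\int t\,d\mu$. Projecting (2.1) on $L^\circ$ and on the constants gives
$$\Lambda=(I-\omega T^\circ)^{-1}t^\circ,\qquad R=\textstyle\int t\,d\mu+\omega\langle\Lambda,t^\circ\rangle.$$
The Jacobi matrix of $\mu$ has nonnegative entries, which gives the signs. Differentiation gives $R'=\|\Lambda\|^2$, and $R\le1$ because $R$ is an average of $t$. The statements about $\omega(z)$ follow by iterating (2.2) monotonically from $0$. □

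## 3 Main result

Fix $K\ge2$. We work under the following assumptions.

**Assumption 1.** The matrices $W_1,\dots,W_K$ are as in Lemma 2.2.

**Assumption 2.** The functions $\theta:\mathcal S\to[0,1]$ and $h:\mathcal S\to\mathbb R$ are continuous, and the image $\mu$ of $\mu_W$ under $\theta$ is not a point mass.

**Assumption 3.** The vector $\xi_0$ has norm one, and $\xi_1,\dots,\xi_K\sim\mathcal N(0,I/N)$. These vectors and the $W_i$ are independent.

**Assumption 4.** The weights $a_k\in[0,1)$ do not depend on $N$.

Put $\Phi_i(x)=\theta(W_i)x+h(W_i)\xi_i$. In applications, $x$ is the normalized error and the second term is measurement noise.

> **Algorithm 1** (farthest-candidate iteration with tolerance $\delta$)
>
> **Initialization:** Set $x_0=\xi_0$ and $k=1$.
>
> **Step 1.** Form candidates $w_k^i$ with $\|w_k^i-\Phi_i(x_{k-1})\|\le\delta$.
>
> **Step 2.** Choose $i_k$ maximizing the score $\|w_k^i-x_{k-1}\|$.
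>
> **Step 3.** Take $x_k$ within $\delta$ of $a_k\xi_0+(1-a_k)w_k^{i_k}$. Increase $k$ and return to Step 1.

The next four lemmas concern $\mathcal F$. Operator indices and congruences are read modulo $K$. We write $T_{n:s}=T_n\cdots T_{s+1}$, with $T_{n:n}=I$. For a word $c$, let $\ell(c)$ be the length of the shortest initial segment of $1,2,\dots,K,1,2,\dots$ that contains $c$ as a subsequence.

**Lemma 3.1.** *Let $\omega=\omega(z)$, $y=zR$, and $\lambda_c=(\Lambda/R)^{\otimes|c|}\in\mathcal F_c$. As formal power series,*
$$\sum_{n\ge0}z^nT_{n:0}=\sum_{n\ge0}y^n\sum_{\ell(c)\le n}\lambda_c=\frac1{1-y}\sum_cy^{\ell(c)}\lambda_c.\tag{3.1}$$

*Proof.* The $n$th term $\mathcal X_n$ of the middle sum contains only powers of $z$ congruent to $n$, and $\mathcal X_0=\Omega$. It therefore suffices to prove, for each $j$, that
$$zT_j\sum_{n\equiv j-1}\mathcal X_n=\sum_{n\equiv j-1}\mathcal X_{n+1}.$$
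Let $c$ not end in $j$, and let $n_1$ be the least $n\ge\ell(c)$ with $n\equiv j-1$. Then $\ell(cj)=n_1+1$. Since $y^K=\omega R$, the components of the two sums in $L\otimes\mathcal F_c$ are
$$\frac{y^{n_1}}{1-y^K}(1+\omega\Lambda)\otimes\lambda_c\qquad\text{and}\qquad\frac{zy^{n_1}}{1-y^K}(R+\Lambda)\otimes\lambda_c.$$
Now apply (2.1). □

Fix $j$, and write
$$B=T_j,\quad A=T_{j+1},\quad X=AB,\quad\bar A=I-A,\quad\bar B=I-B,$$
$$\Delta(Y)=\|\bar BY\|^2-\|\bar AY\|^2.$$
Let $\mathcal A$ be the von Neumann algebra of $A,B$, and let $\mathcal B$ be that of the other $T_i$. The conditional expectation $\mathbf E$ onto $\mathcal A$ is the orthogonal projection onto the words in $j,j+1$. It is an $\mathcal A$-bimodule map. The automorphism $\sigma$ of $\mathcal A$ that exchanges $A$ and $B$ preserves $\tau$.

**Lemma 3.2** (exchange inequalities). *Let $p,q$ be real polynomials.*

1. *$\Delta(p(X))\ge0$, strictly if $p$ is nonconstant.*
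2. *$\Delta(q(X)A)\ge0$, strictly if $q\ne0$.*
3. *If $p,q$ have nonnegative coefficients, then $\Delta(p(X)+q(X)A)\ge\Delta(p(X))+\Delta(q(X)A)$.*

*Proof.* Let $f(t)=(1-t)^2$, and let $P_A,P_B$ be the spectral measures of $A,B$. The kernel
$$\Upsilon(s,t)=\tfrac12(f(s)-f(t))(t^2-s^2)$$
is positive on $[0,1]^2$ off the diagonal.

(1) Write $Y=p(X)=p(0)I+AS$, where $S$ is a combination of the self-adjoint operators $B(AB)^l$. Since $\sigma Y=Y^*$,
$$\Delta(Y)=\tau\big(f(A)(Y^*Y-YY^*)\big)=\tau\big(f(A)(SA^2S-AS^2A)\big).$$
The measure $\pi(ds,dt)=\tau(P_A(ds)SP_A(dt)S)$ is positive and symmetric. Hence $\Delta(Y)=\iint\Upsilon\,d\pi$. Moreover,
$$\iint(s-t)^2d\pi=\|AS-SA\|^2=\|Y-\sigma Y\|^2.$$

(2) Put $Z=q(BA)$ and $Y=q(X)A=AZ$. Then $Y^*=Y$, $\sigma Y=ZB$ and $\sigma Z=Z^*$. The positive measure $\pi(ds,dt)=\tau(P_A(ds)ZP_B(dt)Z^*)$ is symmetric, as one sees by applying $\sigma$. We have
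$$\|\bar AY\|^2=\iint s^2f(s)\,d\pi,\qquad\|\bar BY\|^2=\|AZ\bar B\|^2=\iint s^2f(t)\,d\pi.$$
Again $\Delta(Y)=\iint\Upsilon\,d\pi$ and $\iint(s-t)^2d\pi=\|Y-\sigma Y\|^2$.

In both cases, then, $\Delta(Y)>0$ unless $Y=\sigma Y$. If $p$ is nonconstant, or $q\neq0$, the longest word carrying a nonzero component of $Y$ is unique and ends in $j+1$. So $Y\ne\sigma Y$.

(3) The cross term is $2\tau\big((f(B)-f(A))(pq)(X)A\big)$. It suffices to show that
$$I_l:=\tau\big((f(B)-f(A))X^lA\big)\ge0\qquad(l\ge0).$$
After replacing $A,B$ by $(1-\epsilon)A+\epsilon I$ and $(1-\epsilon)B+\epsilon I$, we may assume that they are invertible. With $C=A^{1/2}BA^{1/2}$,
$$X^lA=A^{1/2}C^lA^{1/2},\qquad\sigma(X^lA)=A^{-1/2}C^{l+1}A^{-1/2}.$$
Thus, for the positive measure $\pi(ds,dc)=\tau(P_A(ds)P_C(dc))$,
$$I_l=\iint f(s)\,c^l\,\frac{c-s^2}{s}\,d\pi.$$
The same identity with $f$ replaced by $1$ gives zero for every $l$. By polynomial approximation, $(c-s^2)/s$ integrates to zero against every continuous function of $c$. We may therefore replace $f(s)$ by $f(s)-f(\sqrt c)$. The integrand is then nonnegative, because $f$ decreases. □

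We next remove the other $K-2$ operators. The symbol $\mathbb E$ denotes ordinary expectation.

**Lemma 3.3.**

1. *Let $x$ be a finite sum of products $we$, where $e\in\mathcal A$ and $w$ lies in the algebra generated by $X$ and $\mathcal B$. Then $\Delta(x-\mathbf Ex)\ge0$. Also, $\mathbf Ew$ is a real polynomial in $X$.*
2. *If $s\le n$ and $s,n\not\equiv j$, then $\mathbf ET_{n:s}$ is a nonzero polynomial in $X$ with nonnegative coefficients. Its degree is the number of factors $X$ in $T_{n:s}$.*
3. *For $0\le m\le K-2$, there are random integers $J_0=0,J_1,J_2,\dots$ with $J_q-J_{q-1}\in\{0,1\}$ such that*
$$\mathbf E\sum_{i<q}T_{j+1+m+iK\,:\,j+1}=\mathbb E\sum_{l<J_q}X^l.$$

*Proof.* (1) Repeatedly centring the interior factors writes $w$ as a polynomial $p(X)$ plus terms
$$p_0(X)\,B_1\,p_1(X)\cdots B_r\,p_r(X),\qquad r\ge1,$$
in which the $B_i\in\mathcal B$ and $p_1(X),\dots,p_{r-1}(X)$ are centred. By freeness these terms are orthogonal to $\mathcal A$, so $\mathbf Ew=p(X)$. It follows that
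$$x-\mathbf Ex=\sum_\nu p_\nu(X)Y_\nu,$$
where each $Y_\nu$ is an alternating product of centred factors, beginning and ending in $\mathcal B$, followed by an element of $\mathcal A$. Freeness gives
$$\tau(Y_\nu^*e\,Y_{\nu'})=\tau(e)\,\tau(Y_\nu^*Y_{\nu'})\qquad(e\in\mathcal A).$$
The Gram matrix of the $Y_\nu$ is real and positive semidefinite. Factoring it expresses $\Delta(x-\mathbf Ex)$ as a sum of terms $\Delta(\tilde p(X))$ with real $\tilde p$. These are nonnegative by Lemma 3.2(1).

(2) Relabel cyclically so that $s=0$ and $1\le j<K$. Write the residue of $n$ as $n_0\in\{j+1-K,\dots,j-1\}$. For a word $c$ in $j,j+1$, let $k(c)=\lceil\ell(c)/K\rceil$. This number depends only on the pattern of $c$, not on $j$ or $K$. By (3.1),
$$\sum_{n\equiv n_0}z^n\mathbf ET_{n:0}=y^{n_0}\Big[\frac1{1-\omega R}\sum_c(\omega R)^{k(c)}\lambda_c-\mathbf 1_{n_0<0}\,\Omega\Big].$$
The first term in the bracket depends only on $\omega$. The case $K=2$ identifies it as $(I-\chi X)^{-1}\Omega$, where $\chi=\omega/R$. For general $K$ we have $\chi=z^KR^{K-2}$, and so
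$$\sum_{n\equiv n_0}z^n\mathbf ET_{n:0}=y^{n_0}\sum_{l\ge\mathbf 1_{n_0<0}}\chi^lX^l.\tag{3.2}$$
Since $n_0+K\ge2$, each series $y^{n_0}\chi^l$ that occurs has nonnegative coefficients. It begins with a positive multiple of $z^{n_0+lK}$. This proves (2).

(3) Use (3.2) with $j=K-1$ and $n_0=m$. As series in $z^K$, both $R^m$ and $\chi$ have nonnegative coefficients with sum at most one. They are therefore the generating functions of possibly infinite random integers $\zeta_0\ge0$ and $\zeta_1\ge1$. Take $\zeta_0,\zeta_1,\zeta_2,\dots$ independent, with $\zeta_l$ distributed as $\zeta_1$ for $l\ge1$. The coefficient of $X^l$ on the left of (3) is $\mathbb P(\zeta_0+\dots+\zeta_l<q)$. So we may take
$$J_q=\#\{l\ge0:\zeta_0+\dots+\zeta_l<q\}.\qquad\square$$

The last lemma controls the noise attached to $A$ and $B$ themselves.

**Lemma 3.4.** *Let $g=g(A)$ be a bounded nonnegative function of $A$, and put*
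$$\Sigma_l=\sum_{i<l}X^ig,\qquad\alpha_l=g-\bar A\Sigma_l,\qquad\tilde\alpha_l=g-\bar AB\Sigma_l,\qquad v_l=\bar B\Sigma_l.$$
*If $J,J'\ge0$ are bounded random integers with $J-J'\in\{0,1\}$, then*
$$\|\mathbb E\alpha_J\|\le\|\mathbb E\tilde\alpha_{J'}\|,\qquad\|B\,\mathbb Ev_{J'}\|\le\|\mathbb Ev_J\|.$$

*Proof.* Decompose the space of words in $j,j+1$ as $\bigoplus_{k\ge0}E_k$, where $E_k=(L^\circ)^{\otimes k}\otimes L$ and $E_0=L$ is the space of functions of $A$. The operator $A$ multiplies the first factor by $t$ on $E_0$ and on each $E_{2k-1}\oplus E_{2k}=L\otimes E_{2k-1}$. The operator $B$ does so on each $E_{2k}\oplus E_{2k+1}=L\otimes E_{2k}$.

Let $L_+$ be the cone of pointwise nonnegative functions. Let $\mathcal P_k\subset E_k$ be the convex cone generated by tensors of $k$ basis vectors and one element of $L_+$. Define two convex cones:

- $\mathcal C_A$ is generated by $\mathcal P_0$ and the sets $-L_+\otimes\mathcal P_{2k-1}$;
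- $\mathcal C_B$ is generated by the sets $L_+\otimes\mathcal P_{2k}$.

Two vectors in the same cone have nonnegative inner product. The operators $A,\bar A$ preserve $\mathcal C_A$, and $B,\bar B$ preserve $\mathcal C_B$.

We first show that
$$v_l\in\mathcal C_A,\qquad\tilde\alpha_l\in\mathcal C_B.\tag{3.3}$$
In this proof, let $\omega$ be the series that solves $\omega=zR(\omega)$. The series
$$\phi_k=\Lambda^{\otimes k}\otimes\frac{g}{1-\omega t}$$
has coefficients in $\mathcal P_k$. Put $\mathcal G=\sum_kz^k(\phi_{2k}+\omega\phi_{2k+1})$. Identity (2.1) gives $B\mathcal G=\sum_kz^k(R\phi_{2k}+\phi_{2k+1})$, and then $zAB\mathcal G=\mathcal G-g$. Hence $\mathcal G=\sum_lz^lX^lg$.

Set
$$U=\frac{1-R}{1-z},\qquad V=1+zU=\frac{1-\omega}{1-z},\qquad\Psi=V-zU\Lambda.$$
Since $\sum_lz^lv_l=\frac z{1-z}\bar B\mathcal G$ and $\tilde\alpha_l=X^lg+v_l$, we obtain
$$\sum_lz^lv_l=zU\phi_0-\sum_{k\ge1}z^k\Psi\otimes\phi_{2k-1},\qquad\sum_lz^l\tilde\alpha_l=\sum_{k\ge0}z^k\Psi\otimes\phi_{2k}.$$
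By (2.1), $(1-z)\Psi=(1+\omega\Lambda)(1-zt)$. Therefore
$$\Psi(t)=\frac{(1-\omega R)(1-zt)}{(1-\omega t)(1-z)}=\Big(1+\omega\,\frac{1-R}{1-\omega}\Big)\Big(1+\frac{(1-t)zU}{1-\omega t}\Big).$$
As a series in $\omega$ or in $z$, $R$ has nonnegative coefficients with sum at most one. So $(1-R)/(1-\omega)$ and $U$ have nonnegative coefficients. The coefficients of $\Psi$ thus lie in $L_+$, which proves (3.3).

The definitions give $\alpha_0=g$, $v_0=0$ and
$$\tilde\alpha_l=\alpha_l+\bar Av_l,\qquad\alpha_{l+1}=A\tilde\alpha_l,\qquad v_{l+1}=Bv_l+\bar B\tilde\alpha_l.$$
By (3.3) and induction, $\alpha_l,\tilde\alpha_l\in\mathcal C_A$ and $v_l\in\mathcal C_B$. For $l'\in\{l,l-1\}$ with $l'\ge0$,
$$\tilde\alpha_{l'}-\alpha_l\in\{\bar Av_l,\ \bar A\tilde\alpha_{l-1}\}\subset\mathcal C_A,\qquad v_l-Bv_{l'}\in\{\bar Bv_l,\ \bar B\tilde\alpha_{l-1}\}\subset\mathcal C_B.$$
Take expectations, and use that $\|u+u'\|\ge\|u\|$ when $u,u'$ lie in the same cone. □

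We can now identify the selection sequence.

**Theorem 3.5.** *Let Assumptions 1–4 hold, and fix $n_*\in\mathbb N$. There is $\delta>0$, independent of $N$, for which the following holds with probability tending to one as $N\to\infty$. In every run of Algorithm 1, the indices $i_1,\dots,i_{\min(K,n_*)}$ are distinct, and*
$$i_k=i_{k-K}\qquad(K<k\le n_*).$$

*Proof.* Let $\hat x_n$ be the iterates obtained with $\delta=0$ and the prescribed order $i_k\equiv k$. Put $a_0=1$ and $c_s=a_s\prod_{s<k\le n}(1-a_k)$. Then $c_s\ge0$, $c_0>0$ and $\sum_sc_s=1$. Since the maps $\Phi_i$ are affine,
$$\hat x_n=\sum_{s=0}^nc_s\,\Phi_n\cdots\Phi_{s+1}(\xi_0).$$
Let $g\ge0$ be such that $g(t)^2$ is the conditional mean of $h^2$, under $\mu_W$, given $\theta=t$. In $\mathcal F$, define
$$x^0=\sum_sc_sT_{n:s},\qquad x^p=\sum_sc_s\sum_{s<k\le n,\ k\equiv p}T_{n:k}\,g(T_p)\quad(1\le p\le K).$$

**Claim 1.** *For each $n$ and each $i\in\{1,\dots,K\}$, the squared score $\|\Phi_i(\hat x_n)-\hat x_n\|^2$ converges in probability to*
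$$D_i(n)=\sum_{p=0}^K\big\|(I-T_i)x^p-\mathbf 1_{p=i}\,g(T_i)\big\|^2.$$

By rotational invariance, we may take $\xi_0$ uniform on the sphere. Let $P$ be a matrix of bounded operator norm that depends only on the $W_i$. Conditionally on the $W_i$, the form $\langle P\xi_p,\xi_{p'}\rangle$ has mean $\mathbf 1_{p=p'}N^{-1}\operatorname{Tr}P$ and variance $O(1/N)$. Lemma 2.2 now gives the stated limit, with $h(W_p)$ in place of $g(T_p)$.

By traciality, $h(W_p)$ enters only through its square. The difference $h(W_p)^2-g(T_p)^2$ is orthogonal to the polynomials in $T_p$. By freeness it is then orthogonal to all polynomials in $T_1,\dots,T_K$. This proves the claim.

**Claim 2.** *If $j\not\equiv n$ and $T_{j+1}$ occurs in $T_{n:0}$, then $D_j(n)>D_{j+1}(n)$.*

Because $n\not\equiv j$, every $B$ in $T_{n:s}$ is followed in time by $A$. Thus $T_{n:s}$ is a product of factors $X$ and elements of $\mathcal B$, with one extra $A$ on the right exactly when $s\equiv j$. Lemma 3.3(1) therefore applies to every $x^p$.

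Split each $x^p$ into $\mathbf Ex^p$ and $x^p-\mathbf Ex^p$. These remain orthogonal after multiplication by $\bar A$ or $\bar B$, and $g(A),g(B)$ belong to $\mathcal A$. The second parts contribute $\Delta(x^p-\mathbf Ex^p)\ge0$ to $D_j-D_{j+1}$. We treat the first parts in three cases.

*Case a: $p=0$.* By Lemma 3.3(2),
$$\mathbf Ex^0=p_1(X)+p_2(X)A,$$
where $p_1,p_2$ have nonnegative coefficients. The term $s=0$ makes $p_1$ nonconstant if $j\not\equiv0$, and makes $p_2$ nonzero if $j\equiv0$. Lemma 3.2 gives $\Delta(\mathbf Ex^0)>0$.

*Case b: $p\ge1$ and $p\not\equiv j,j+1$.* Here $g(T_p)\in\mathcal B$, so $\mathbf Ex^p$ is a polynomial in $X$. Its contribution is nonnegative by Lemma 3.2(1).

*Case c: $p\equiv j$ and $p\equiv j+1$, taken together.* Draw $s$ with probabilities $c_s$. Suppose that $(s,n]$ contains $q$ uses of $A$. It then contains $q'\in\{q,q-1\}$ uses of $B$, and these immediately precede the last $q'$ uses of $A$. Apply Lemma 3.3(3) with $m\equiv n-j-1$, independently of $s$, and set $J=J_q$ and $J'=J_{q'}$. Then $J-J'\in\{0,1\}$, and
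$$\mathbf Ex^{j+1}=\mathbb E\sum_{l<J}X^lg(A),\qquad\mathbf Ex^{j}=\mathbb E\sum_{l<J'}X^lA\,g(B).$$
Apply $\sigma$ to the terms that contain $g(B)$, and use $\sigma(X^lA)=BX^l$. The contributions to $D_j$ and to $D_{j+1}$ become, respectively,
$$\|\mathbb Ev_J\|^2+\|\mathbb E\tilde\alpha_{J'}\|^2\qquad\text{and}\qquad\|\mathbb E\alpha_J\|^2+\|B\,\mathbb Ev_{J'}\|^2.$$
The first is at least the second, by Lemma 3.4. Adding the three cases proves the claim.

**Claim 3.** *Algorithm 1 follows a cyclic order.*

Claim 2, with the symmetry among unused indices, gives
$$\begin{aligned}
&D_{n+1}(n)=\dots=D_K(n)>D_1(n)>\dots>D_n(n)&&(1\le n<K),\\
&D_{n+1}(n)>D_{n+2}(n)>\dots>D_{n+K}(n)&&(n\ge K).
\end{aligned}\tag{3.4}$$
We may assume $n_*\ge2$. Let $\Gamma$ be the least positive gap between the numbers $\sqrt{D_i(n)}$ at any one time $n<n_*$, and set $\delta=\Gamma/(8n_*)$.

Claim 1 applies to each of the $K!$ relabellings. Hence, with probability tending to one, all scores along all $K!$ exact cyclic runs are within $\Gamma/8$ of their limits before time $n_*$.

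Suppose that a run of Algorithm 1 has followed one of these orders up to time $n<n_*$. Then $\|x_n-\hat x_n\|\le2n\delta$, where $\hat x_n$ is the exact run in that order. Its scores therefore differ from the exact ones by at most $(2n+1)\delta\le\Gamma/4$. By (3.4), it next selects an unused index if $n<K$, and the index $i_{n+1-K}$ otherwise. Induction completes the proof. □

**Remark 3.6.** The condition $\theta\ge0$ cannot be weakened to $|\theta|\le1$. Take $\mu=\frac12(\delta_0+\delta_{-1/2})$, $h=0$ and $a_1=0$. After one step, the operator just used has limiting squared score $9/32$, and every other one has $13/64$. The rule selects the same operator again.

## 4 Signal recovery and numerical illustrations

Let $H_1,\dots,H_K$ be independent $M\times N$ matrices with standard Gaussian entries, where $M/N\to\beta>0$. A signal $\bar x$ is observed as $y_i=H_i\bar x+\varepsilon_i$, with independent Gaussian noise of variance $\sigma_N^2$ in each entry. The model of [11] is (1.1) with
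$$F_iu=H_i^{\mathsf T}(H_iu-y_i),\qquad G_i=\partial(\eta_i\|\cdot\|_1).$$
We condition on $\bar x$ and the starting point $u_1$, which are independent of the filters and the noise. Put $d=\|u_1-\bar x\|>0$.

**Corollary 4.1.** *Fix $n_*$ and weights $a_k\in[0,1)$. Run (1.2) with $\varphi\equiv u_1$, $b_k=b(1-a_k)$ and $\gamma_1^i=\kappa/N$, where $0<b\le1$ and $0<\kappa(1+\sqrt\beta)^2<\min_i\lambda_i$. Suppose that*
$$\sigma_N/d\to\varsigma\in[0,\infty),\qquad\eta_i=o(d\sqrt N),\qquad\max_{k\le n_*}\|r_k-u_k\|=o(d).$$
*Then the first $n_*$ selections of PITTA are cyclic with probability tending to one.*

*Proof.* The matrices $W_i=H_i^{\mathsf T}H_i/N$ satisfy Assumption 1 with the Marchenko–Pastur law, and their largest eigenvalues tend to $(1+\sqrt\beta)^2$ [1]. So, with probability tending to one, the step-size rule keeps $\gamma_k^i=\kappa/N$.

Soft thresholding moves a vector by at most $\kappa\eta_i/\sqrt N=o(d)$. Consequently,
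$$t_k^i-r_k=(I-\kappa W_i)\Big(-\kappa W_i(r_k-\bar x)+\frac\kappa NH_i^{\mathsf T}\varepsilon_i\Big)+o(d).$$
Given the filters, $H_i^{\mathsf T}\varepsilon_i$ has the law of $\sigma_NNW_i^{1/2}\xi_i$. Set
$$x_{k-1}=(u_k-\bar x)/d,\qquad w_k^i=x_{k-1}+b(t_k^i-r_k)/d.$$
This is a run of Algorithm 1 with tolerance tending to zero in probability, where $\mathcal S=[0,1/\kappa]$ and
$$\theta(w)=1-b\kappa w(1-\kappa w),\qquad h(w)=b\kappa\varsigma\sqrt w\,(1-\kappa w).$$
Theorem 3.5 applies. □

The conditions on the $\ell_1$ weight and the inertia hold in the scaling of the comparison experiments in [11]. There $\eta_i=1$, $d$ has order $\sqrt N$, and $\|r_k-u_k\|\le1$.

For $\beta<1$, the same argument covers remotest projections onto the sets $\{u:H_iu=y_i\}$, at any fixed noise level. One takes $\theta=\mathbf 1_{\{0\}}$ and $h(w)=\varsigma w^{-1/2}\mathbf 1_{w>0}$. These are continuous on $\mathcal S=\{0\}\cup[c,C]$, where $0<c<(1-\sqrt\beta)^2$ and $C>(1+\sqrt\beta)^2$. In both examples with $\beta<1$, the measure $\mu$ has an isolated atom of mass $1-\beta$ at $1$.

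Once the order is known, the error of the greedy method can be computed.

**Theorem 4.2.** *In Theorem 3.5, let $h=0$, let $a_k=0$ for all $k$, and let the tolerance tend to zero as $N\to\infty$. Then, for each $n$, $\|x_n\|$ converges in probability to $\epsilon_n=\|T_{n:0}\|$.*

*Suppose also that $1$ is an isolated atom of $\mu$ with mass $1-\beta\in(0,1)$, and that $K\beta>1$. Then the equation*
$$\Theta(\omega):=\frac{R'(\omega)}{R(\omega)^2}\sum_{i=1}^{K-1}\big(\omega R(\omega)\big)^{2i/K}=1$$
*has a least root $\omega_*\in(0,1)$, and*
$$\lim_{n\to\infty}\epsilon_n^{1/n}=\rho:=\big(R(\omega_*)^{K-1}/\omega_*\big)^{1/K}<1.$$

*Proof.* The first assertion follows from Theorem 3.5 and the argument of Claim 1.

As $\omega\uparrow1$, we have $R\to1$ and $\Lambda\to-1$ uniformly off the atom. Since $\Lambda$ is centred, $\Lambda(1)\to\beta/(1-\beta)$. Thus $\Theta\to(K-1)\beta/(1-\beta)>1$. As $\Theta(0)=0$, the root $\omega_*$ exists.

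The arithmetic–geometric mean inequality gives $(K-1)\omega R'/R\le\Theta$. Hence $z=(\omega/R^{K-1})^{1/K}$ increases strictly on $[0,\omega_*]$, up to $z_*=1/\rho$. By Lemma 2.3, $\omega(z)$ converges on $[0,z_*]$ and is the inverse of this function.

*Upper bound.* The length $\ell(c)$ is a first gap in $\{1,\dots,K\}$ plus $|c|-1$ further gaps in $\{1,\dots,K-1\}$, and the gaps determine $c$. Also, $\|\Lambda/R\|^2=R'/R^2$. So for $z<z_*$, the nonnegative series (3.1) gives
$$z^{2n}\epsilon_n^2\le\Big\|\sum_kz^kT_{k:0}\Big\|^2=\frac{1+y^{2K}R'/R^2}{(1-y)^2(1-\Theta)}<\infty.$$
Therefore $\limsup\epsilon_n^{1/n}\le\rho$.

*Lower bound.* Encode by their gaps the words of length $r$ whose first gap is less than $K$. Their terms $y^{\ell(c)}\lambda_c$ add up to $\mathcal V(z)^{\otimes r}$, where
$$\mathcal V(z)=\bigoplus_{i=1}^{K-1}z^iR^{i-1}\Lambda,\qquad\|\mathcal V(z_*)\|^2=\Theta(\omega_*)=1.$$
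Write $\mathcal V^{\otimes r}=\sum_{n\ge r}z^nv_{r,n}$. Coordinatewise,
$$0\le v_{r,n}^{\otimes k}\le v_{kr,kn}\le T_{kn:0}.$$
Since $\epsilon_n$ is nonincreasing, the number $\varrho=\liminf\epsilon_n^{1/n}$ satisfies $\|v_{r,n}\|\le\varrho^n$. Then $1\le\sum_{n\ge r}(\varrho z_*)^n$ for every $r$. This forces $\varrho\ge\rho$.

*The factor is less than one.* Suppose that $z_*\le1$. At $\omega_*$ we then have $\omega_*\le R^{K-1}$ and $y\le R$. The function $R$ is strictly convex, because its $\omega^2$ coefficient is $\int t(t^\circ)^2d\mu>0$. Hence
$$R'<\frac{1-R}{1-\omega_*}\le\Big(\sum_{i=0}^{K-2}R^i\Big)^{-1}.$$
It follows that $\Theta(\omega_*)\le R'\sum_{i=0}^{K-2}R^{2i}<1$, a contradiction. □

For projections, $R=(1-\beta)/(1-\beta\omega)$, and the theorem becomes
$$\rho=\frac{1-\beta}{y}+\beta y^{K-1},\qquad\text{where }y>0\text{ solves }\sum_{i=1}^{K-1}y^{2i}=\frac{1-\beta}\beta.\tag{4.1}$$

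We compare this with the refined one-step estimate of [4, Remark 2], at the ratio $M/N=1/2$ used in [11]. That estimate multiplies the squared error by $1-\rho_*^2$ at each step. Here $\rho_*$ is the infimum, over unit vectors lying in one of the subspaces, of the largest distance to the others.

By the free compression formula [10, Lecture 14], the compression of $\frac1{K-1}\sum_{i<K}(I-T_i)$ to the range of $T_K$ has lower spectral edge
$$\frac12-\frac{\sqrt{2K-3}}{2(K-1)}.$$
By symmetry, a random vector spectrally localized at this edge is asymptotically equidistant from the other subspaces. So the one-step estimate can be no better than the last row of Table 1.

**Table 1** Decay of the squared error per step for remotest projections with $\beta=1/2$. The values come from the formulas above, not from simulation.

| $K$ | 3 | 4 | 5 |
|---|---|---|---|
| Exact limiting factor $\rho^2$, from (4.1) | 0.8931 | 0.7718 | 0.6868 |
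| Lower limit for the factor $1-\rho_*^2$ of [4] | 0.9330 | 0.8727 | 0.8307 |

## 5 Discussion

In the regime of Corollary 4.1, the comparison in PITTA does no more than choose a labelling of the filters. After the first sweep, one can compute a single candidate per iteration instead of $K$ and, with probability tending to one, obtain the same iterates. This remains true when noise makes the system inconsistent.

The results have three limits. The horizon is fixed before the dimension grows, so the limits in Theorem 4.2 are taken in that order. We do not treat the long phase in which the $\ell_1$ term has a macroscopic effect. Nor do we treat a nonconstant $\varphi$, or step sizes that actually adapt. The last two features are present in the experiments of [11].

It remains open whether the order stays cyclic over horizons that grow with $N$, or under active soft thresholding. We also do not know whether, without noise or anchor, the cyclic order minimizes the limiting error among all orders of a given length.
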